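# CONVERGENCE OF THE PROXIMITY CONTROL ALGORITHM WITH STABLE ORACLES FOR NON-LIPSCHITZ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Noll, Prot and Rondepierre proved subsequence convergence of a proximity control bundle algorithm for locally Lipschitz functions with a strong model. We extend their theorem to lower semicontinuous functions and to cutting plane oracles with a weaker property, which we call stability. Every accumulation point of the serious steps is critical for the model, provided the memorized proximity parameter is bounded along a subsequence. For strict oracles this proviso is unnecessary, while for stable oracles it cannot be dropped. As a consequence we obtain a deterministic method with three planes and no linesearch for all continuous functions definable in an o-minimal structure. Its accumulation points satisfy a condition of F. John type, and they are Clarke critical wherever the function is directionally Lipschitz. For Lipschitz, directionally differentiable functions and planes tangent to the model, stability is equivalent to locally uniform descent for all parameters and all Euclidean norms.

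**Key words:** *bundle methods, proximity control, non-Lipschitz functions, downshifted tangents, semismoothness, global convergence*

**Mathematics Subject Classification:** *49J52, 90C26, 65K05*

## 1 Introduction

We consider the program

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ need not be smooth, convex or locally Lipschitz. We seek points $\bar x$ with

$$0\in\partial f(\bar x), \tag{1.2}$$

where $\partial f$ is the Clarke subdifferential.

For locally Lipschitz $f$, Noll, Prot and Rondepierre [13] introduced a bundle algorithm which draws cutting planes from a convex local model $\phi(\cdot,x)$. It has no linesearch. Instead, a proximity parameter $\tau$ is doubled when the model is found to be unreliable. Their main result [13, Theorem 5.1] assumes a bounded level set and a *strong* model, which means $f(y)\le\phi(y,x)+O(\|y-x\|^2)$. It states that every accumulation point of the serious steps satisfies (1.2). A *strict* model, for which the error is $o(\|y-x\|)$ locally uniformly in $x$, suffices if a safeguard caps $\tau$ after every serious step [13, Corollary 6.7].

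Later work on this algorithm retains both Lipschitz continuity and strictness. Noll [12] replaced models by strict cutting plane oracles and justified downshifted tangents for lower-$C^1$ functions. Dao, Gwinner, Noll and Ovcharova [5] treated functions which are lower-$C^1$ or upper-$C^1$ at each point. Bundle methods for general semismooth Lipschitz functions are older, but they use a separate search to find a serious step or a useful plane; see Mifflin [10], Kiwiel [7, 8], and Schramm and Zowe [18]. In another direction, Xu, Li and Pong [20] prove convergence of the whole sequence for weakly convex Kurdyka–Łojasiewicz functions. We do not pursue that question.

Without Lipschitz continuity or weak convexity, the closest result we know is that of Burke and Lin [3] on gradient sampling for directionally Lipschitz functions. Their method is randomized. Their theorem also leaves open that the iterates converge to a noncritical point at which the subdifferential is empty or the steepest descent direction is degenerate.

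Our starting point is that $\tau$ grows only by doubling. To pass from a moderate value to a very large one, the inner loop must meet a bad cutting plane at every intermediate step length. Near a noncritical point $\bar x$ it is therefore enough that the planes be good at one small step length $r$, and only for iterates whose distance to $\bar x$ is negligible compared with $r$. Moreover, a good plane need not approximate $f(y)$ when $f(y)>f(x)$. It only has to report that there is no descent. This allows planes of bounded slope to be used for functions of unbounded slope. We call the resulting property *stability*, and we prove the following.

* For lower semicontinuous $f$ and a stable oracle, every accumulation point is critical for the model if the safeguard is applied infinitely often, however rarely. For a strict oracle no safeguard is needed (Theorem 5.1). This contains both results of [13] quoted above.
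* Downshifted tangents with truncated slopes are stable for every semismooth locally Lipschitz function and every continuous definable function. With the same rare safeguard, accumulation points satisfy an F. John condition. They satisfy (1.2) if $f$ is directionally Lipschitz there (Theorem 6.4), so the exceptional cases of [3] do not occur at such points.
* For Lipschitz, directionally differentiable $f$ and planes tangent to the model, stability is necessary for locally uniform descent under all parameters and Euclidean norms. The safeguard cannot be omitted for stable oracles, and no stable oracle gives a sharper notion of criticality than the F. John condition (Section 7).

**Notation.** We follow [17]. The regular, limiting and horizon subdifferentials are $\hat\partial f$, $\partial_Lf$ and $\partial^\infty f$. The subdifferential of $\phi(\cdot,x)$ at $y$ is $\partial_1\phi(y,x)$. For $H\succ0$ we write $\|d\|_H^2=d^\top Hd$. *Definable* refers to an o-minimal structure on the real field [6]. Semialgebraic functions are definable.

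## 2 First Order Model and Oracle

Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous with nonempty domain $\Omega$. The following definition adapts the models of [13] and the oracles of [12].

**Definition 2.1.** A *model* of $f$ is a function $\phi:\mathbb R^n\times\Omega\to\mathbb R$ such that

$(A_1)$ $\phi(\cdot,x)$ is convex and $\phi(x,x)=f(x)$ for every $x\in\Omega$;

$(A_2)$ $(y,x)\mapsto\phi(y,x)-f(x)$ is upper semicontinuous on $\mathbb R^n\times\Omega$.

A point $x\in\Omega$ is *$\phi$-critical* if $0\in\partial_1\phi(x,x)$. An *oracle* for $\phi$ assigns to each $(y,x)$ a nonempty set $\mathcal O(y,x)$ of affine minorants of $\phi(\cdot,x)$, called cutting planes. The *model oracle* consists of the minorants which touch $\phi(\cdot,x)$ at $y$.

These axioms say nothing yet about accuracy. We measure it by the *defect*

$$\omega(r,x)=\sup\big\{\min\{f(y),f(x)\}-m(y):\ \|y-x\|\le r,\ m\in\mathcal O(y,x)\big\}\in[0,\infty].$$

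**Definition 2.2.** The oracle is *stable at* $\bar x\in\Omega$ if every sequence $x_i\to\bar x$ in $\Omega$ satisfies

$$\liminf_{r\downarrow0}\ \liminf_{i\to\infty}\ \frac{\omega(r,x_i)}{r}=0. \tag{2.1}$$

It is *strict at* $\bar x$ if $\omega(r,x)/r\to0$ as $r\downarrow0$ and $x\to\bar x$ jointly. It is *stable*, respectively *strict*, if it has this property at every point which is not $\phi$-critical.

**Remark 2.3.** Strict oracles are stable. A first-order model in the sense of [13] satisfies $(A_1)$, $(A_2)$ and $\partial_1\phi(x,x)\subset\partial f(x)$, so its $\phi$-critical points satisfy (1.2). If it is strong or strict in the sense of [13], its model oracle is strict.

**Remark 2.4.** Every first-order model in the sense of [13] has $\omega(r,\bar x)=o(r)$ for fixed $\bar x$. If the model is jointly continuous, then also $\omega(r,x_i)\to\omega(r,\bar x)$. Its model oracle is therefore stable, with no uniformity required.

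We next describe criticality for non-Lipschitz functions. Fix $M>0$ and let $\pi_M$ be the projection onto the ball of radius $M$ about $0$. Thus $\pi_M(g)=\kappa g$ with $\kappa\in(0,1]$.

**Definition 2.5.** The *truncated subdifferential* $\partial_Mf(x)$ is the convex hull of all limits of sequences $\pi_M(g_i)$, where $g_i\in\hat\partial f(x_i)$, $x_i\to x$ and $f(x_i)\to f(x)$. We call $x$ an *F. John point* if $0\in\partial_Mf(x)$.

The set $\partial_Mf(x)$ is compact and convex, and it is nonempty for $x\in\Omega$ by [17, Corollary 8.10]. If $f$ is continuous, $\partial_Mf$ has closed graph. If $f$ is $M$-Lipschitz near $x$, then $\partial_Mf(x)=\partial f(x)$.

We say that $f$ is *directionally Lipschitz* at $x$ if no nonempty finite sum of nonzero elements of $\partial^\infty f(x)$ vanishes. This is the dual form of Rockafellar's notion, cf. [17, 9.42]. It holds in particular when $f$ is Lipschitz near $x$.

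**Lemma 2.6.** *A point $x$ is an F. John point if and only if*

$$0\in\operatorname{co}\big(\partial_Lf(x)\cup(\partial^\infty f(x)\setminus\{0\})\big). \tag{2.2}$$

*If $f$ is directionally Lipschitz at such a point, then $0\in\partial f(x)$.*

*Proof.* The limits in Definition 2.5 are the vectors $\pi_M(g)$ with $g\in\partial_Lf(x)$, together with the horizon subgradients of norm $M$. Up to positive factors these are the vectors in (2.2), which gives the equivalence. If $f$ is directionally Lipschitz at $x$, a vanishing convex combination in (2.2) must put positive weight on $\partial_Lf(x)$. Dividing by that weight gives $0\in\operatorname{co}\partial_Lf(x)+\operatorname{co}\partial^\infty f(x)$. This set is contained in $\partial f(x)$ by [17, Theorem 8.49]. □

## 3 Working Model and Tangent Program

A *working model* at $x$ is a finite convex function $\phi_k(\cdot,x)\le\phi(\cdot,x)$ with $\phi_k(x,x)=f(x)$. For a symmetric matrix $Q$ put $\Phi_k(y,x)=\phi_k(y,x)+\frac12(y-x)^\top Q(y-x)$. Given $\tau_k>0$ with $Q+\tau_kI\succ0$, the trial step $y^{k+1}$ is the solution of

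$$\min_y\ \Phi_k(y,x)+\tfrac{\tau_k}2\|y-x\|^2. \tag{3.1}$$

The predicted decrease is $\delta_k=f(x)-\Phi_k(y^{k+1},x)$.

Write $d=y^{k+1}-x$, $H=Q+\tau_kI$ and $a=-Hd$. Optimality gives $a\in\partial_1\phi_k(y^{k+1},x)$. The corresponding tangent to $\phi_k(\cdot,x)$ is the *aggregate plane*

$$m^*_{k+1}(z)=f(x)-e+a^\top(z-x),\qquad e\ge0.$$

Since $m^*_{k+1}(y^{k+1})=\phi_k(y^{k+1},x)$, we have

$$\delta_k=e+\tfrac12\|d\|_H^2+\tfrac{\tau_k}2\|d\|^2. \tag{3.2}$$

**Algorithm 1.** Proximity control algorithm for (1.1).

Parameters: $0<\gamma<\tilde\gamma<1$ and $0<q<T$.

1. **Initialize outer loop.** Choose $x^1\in\Omega$, a symmetric $Q_1$ with $\|Q_1\|\le q$, and $\tau^\sharp_1>0$ with $Q_1+\tau_1^\sharp I\succ0$. Put $j=1$.
2. **Initialize inner loop.** Put $x=x^j$, $Q=Q_j$, $k=1$, $\tau_1=\tau_j^\sharp$. Choose a working model $\phi_1(\cdot,x)$.
3. **Trial step.** Solve (3.1). Stop if $\delta_k=0$.
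4. **Acceptance test.** If $\rho_k=(f(x)-f(y^{k+1}))/\delta_k\ge\gamma$, put $x^{j+1}=y^{k+1}$, $\bar\tau_j=\tau_k$, $\bar\delta_j=\delta_k$, and go to step 7.
5. **Update working model.** Take $m_{k+1}\in\mathcal O(y^{k+1},x)$ and a working model $\phi_{k+1}(\cdot,x)\ge\max\{m_{k+1},m_{k+1}^*\}$.
6. **Update proximity parameter.** Let $\tilde\rho_k=(f(x)-\Phi_{k+1}(y^{k+1},x))/\delta_k$. Put $\tau_{k+1}=2\tau_k$ if $\tilde\rho_k\ge\tilde\gamma$, and $\tau_{k+1}=\tau_k$ otherwise. Increase $k$ and go to step 3.
7. **Update memory.** Choose a symmetric $Q_{j+1}$ with $\|Q_{j+1}\|\le q$, and $0<\tau^\sharp_{j+1}\le\max\{\bar\tau_j,T\}$ with $Q_{j+1}+\tau^\sharp_{j+1}I\succ0$. Increase $j$ and go to step 2.

**Remark 3.1.** With the model oracle, $\phi_{k+1}(y^{k+1},x)=\phi(y^{k+1},x)$, so step 6 is the test of [13]. The form given here is that of [5, 12]. In [13] the value $\bar\tau_j$ is kept, or halved when $\rho_k$ reaches a threshold $\Gamma$, and then raised if positive definiteness requires it. The size of that increase is left open there. We take the raised value to be at most a fixed $T>q$, and step 7 then includes this rule. The stopping test $0\in\partial f(x^j)$ of [13] only ends a run earlier.

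The safeguard of [13] enforces $\tau_j^\sharp\le T$ after every serious step. We shall use at most the condition

$$(R)\qquad\liminf_{j\to\infty}\tau_j^\sharp<\infty .$$

It holds if the safeguard is applied on any infinite set of indices.

## 4 Analysis of the Inner Loop

For $\eta,G>0$ we say that $x\in\Omega$ is *of type* $(\eta,G)$ if

$$\min_{\|d\|\le1}\phi(x+d,x)\le f(x)-2\eta\qquad\text{and}\qquad\|g\|\le G\ \text{ for all }g\in\partial_1\phi(x,x).$$

**Lemma 4.1.** *If $\bar x\in\Omega$ is not $\phi$-critical, there are $\eta,G>0$ such that all $x\in\Omega$ near $\bar x$ are of type $(\eta,G)$.*

*Proof.* By convexity there are $\eta>0$ and $\|d_0\|\le1$ with $\phi(\bar x+d_0,\bar x)-f(\bar x)<-2\eta$. By $(A_2)$ this inequality persists near $\bar x$. Also by $(A_2)$, the numbers $\phi(x\pm u,x)-f(x)$, with $u$ a coordinate vector, are bounded above near $\bar x$. They bound the coordinates of every $g\in\partial_1\phi(x,x)$. □

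**Lemma 4.2.** *At a point $x$ of type $(\eta,G)$, every trial step satisfies*

$$\delta_k\ge\min\Big\{\eta,\frac{\eta^2}{2(\tau_k+q)}\Big\},\qquad \|d\|_H^2\le G\|d\|. \tag{4.1}$$

*If $\tau_k\ge2q$, then $\|d\|\le2G/\tau_k$. If in addition $\delta_k\le\eta$, then $\|d\|\le3\delta_k/\eta$.*

*Proof.* The aggregate plane lies below $\phi(\cdot,x)$, so $e+\|a\|\ge2\eta$. If $\delta_k\le\eta$, then $e\le\eta$ by (3.2), and hence $\|a\|\ge\eta$. Also $\|a\|^2\le(\tau_k+q)\|d\|_H^2\le2(\tau_k+q)\delta_k$. This proves the first estimate.

Take $g\in\partial_1\phi_k(x,x)\subset\partial_1\phi(x,x)$. Monotonicity of the subdifferential gives $(a-g)^\top d\ge0$, which implies the second estimate.

For $\tau_k\ge2q$ we have $\frac12\tau_kI\preceq H\preceq\frac32\tau_kI$. Thus $\|d\|\le2G/\tau_k$. If also $\delta_k\le\eta$, then $\eta\|d\|\le\|a\|\|d\|\le\frac32\tau_k\|d\|^2\le3\delta_k$. □

The next lemma shows that a doubling forces a large defect at the corresponding step length. Put

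$$\theta=\frac{(\tilde\gamma-\gamma)\eta^2}{24G},\qquad r_0=\min\Big\{\frac Gq,\frac{2G}\eta,\frac{2\theta}q\Big\}. \tag{4.2}$$

**Lemma 4.3.** *Let $x$ be of type $(\eta,G)$ and $0<r\le r_0$. If step 6 doubles a parameter $\tau_k\in[2G/r,4G/r]$, then $\omega(r,x)\ge\theta r$. In particular, this inequality holds if an inner loop at $x$ starts with $\tau_1\le2G/r$ and reaches a parameter larger than $4G/r$.*

*Proof.* We have $\tau_k\ge\max\{2q,\eta\}$. By Lemma 4.2,

$$\|d\|\le r,\qquad\delta_k\ge\frac{\eta^2}{3\tau_k}\ge\frac{\eta^2r}{12G}.$$

Write $y=y^{k+1}$. Since $\rho_k<\gamma$ and $\delta_k>0$,

$$\min\{f(y),f(x)\}>f(x)-\gamma\delta_k.$$

Since $\tilde\rho_k\ge\tilde\gamma$,

$$m_{k+1}(y)\le\phi_{k+1}(y,x)\le f(x)-\tilde\gamma\delta_k+\tfrac q2r^2.$$

Subtracting gives $\omega(r,x)\ge(\tilde\gamma-\gamma)\delta_k-\frac q2r^2\ge2\theta r-\theta r$.

For the last assertion, consider the first doubling whose result exceeds $4G/r$. It is applied to a parameter in $(2G/r,4G/r]$. □

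The proof of the following lemma is the usual aggregation argument, cf. [7] and [13, Lemma 4.2].

**Lemma 4.4.** *An inner loop at a point $x$ of type $(\eta,G)$ in which $\tau_k$ stays bounded ends with a serious step.*

*Proof.* i) By (4.1) the algorithm does not stop in step 3. Suppose the loop is infinite. From some index on, $H$ is constant and $\tilde\rho_k<\tilde\gamma$. By (4.1) the trial steps are bounded, and there is $\Delta>0$ such that eventually

$$\phi_{k+1}(y^{k+1},x)-\phi_k(y^{k+1},x)=(1-\tilde\rho_k)\delta_k\ge\Delta.$$

Let $\ell$ be a tangent to $\phi_{k+1}(\cdot,x)$ at $y^{k+1}$, with slope $b$. All working models lie between $f(x)-G\|\cdot-x\|$ and $\phi(\cdot,x)$, so they are equi-Lipschitz on bounded sets. Hence $\|b-a\|^2_{H^{-1}}\le K$ with $K$ independent of $k$.

ii) Let $V_k\le f(x)$ be the optimal value of (3.1). For $z=y^{k+1}+s$, the relation $a+Hd=0$ gives

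$$m^*_{k+1}(z)+\tfrac12\|z-x\|_H^2=V_k+\tfrac12\|s\|_H^2.$$

For $\lambda\in[0,1]$ we have $\phi_{k+1}(\cdot,x)\ge(1-\lambda)m_{k+1}^*+\lambda\ell$. Therefore

$$V_{k+1}\ge V_k+\min_s\Big\{\tfrac12\|s\|_H^2+\lambda\Delta+\lambda(b-a)^\top s\Big\}\ge V_k+\lambda\Delta-\tfrac12\lambda^2K.$$

For a small fixed $\lambda>0$, the values $V_k$ thus increase by at least a fixed positive amount at each step. This contradicts $V_k\le f(x)$. □

We say that the algorithm has *uniform descent at* $\bar x$ if for every $T'>0$ there are $\sigma>0$ and a neighbourhood $U$ of $\bar x$ with the following property. Every inner loop at a point $x\in U\cap\Omega$ which starts with $\tau_1\le T'$ ends with a serious step $x^+$, and $f(x^+)\le f(x)-\sigma$. Properties of this kind underlie Polak's algorithm models [14].

**Lemma 4.5.** *If $\bar x$ is not $\phi$-critical and the oracle is stable at $\bar x$, then the algorithm has uniform descent at $\bar x$.*

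*Proof.* Take $\eta,G$ from Lemma 4.1 and fix $T'$. We claim that, on some neighbourhood of $\bar x$, the parameters of all inner loops starting with $\tau_1\le T'$ have a common bound.

Otherwise there are $x_i\to\bar x$ and such loops at $x_i$ whose parameters exceed $i$. Fix any $0<r\le\min\{r_0,2G/T'\}$. For all large $i$, Lemma 4.3 gives $\omega(r,x_i)\ge\theta r$. The left side of (2.1) is then at least $\theta$, a contradiction.

The claim, Lemma 4.4, estimate (4.1) and the acceptance test give the result. □

## 5 Convergence of the Outer Loop

**Theorem 5.1.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, let $\phi$ be a model of $f$, and run Algorithm 1 with a stable oracle.*

*(a) If the algorithm stops at $x^j$, or the inner loop at $x^j$ is infinite, then $x^j$ is $\phi$-critical.*

*(b) If there are infinitely many serious steps and $(R)$ holds, then every accumulation point of $(x^j)$ is $\phi$-critical.*

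*(c) If the oracle is strict, then (b) holds without $(R)$.*

*Proof.* i) Part (a) follows from Lemma 4.5 with $\bar x=x^j$ and $T'=\tau_j^\sharp$.

ii) Let $\bar x$ be an accumulation point. The values $f(x^j)$ decrease, and by lower semicontinuity they are bounded below by $f(\bar x)$. So $\bar x\in\Omega$, and the acceptance test gives $\sum_j\bar\delta_j<\infty$.

Suppose $\bar x$ is not $\phi$-critical. We show that

$$x^j\to\bar x\qquad\text{and}\qquad\bar\tau_j\to\infty. \tag{5.1}$$

The argument is familiar from trust region methods [1, 4]. Choose $\epsilon>0$ such that all points of $\Omega$ within distance $\epsilon$ of $\bar x$ are of type $(\eta,G)$. Choose $J$ with

$$\|x^J-\bar x\|\le\frac\epsilon2,\qquad\sum_{j\ge J}\bar\delta_j<\min\Big\{\eta,\frac{\eta^2}{6q},\frac{\eta\epsilon}6\Big\}.$$

Let $j\ge J$ and $\|x^j-\bar x\|\le\epsilon$. Since $\bar\delta_j<\eta$, estimate (4.1) gives

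$$\bar\tau_j+q\ge\frac{\eta^2}{2\bar\delta_j}>3q. \tag{5.2}$$

Lemma 4.2 then gives $\|x^{j+1}-x^j\|\le3\bar\delta_j/\eta$. These bounds sum to less than $\epsilon/2$. By induction, all $x^j$ with $j\ge J$ stay within distance $\epsilon$ of $\bar x$, and the sequence has finite length. Its limit must be $\bar x$, and (5.2) gives $\bar\tau_j\to\infty$.

iii) Assume $(R)$. Then $\tau_j^\sharp\le T'$ for some $T'$ and infinitely many $j$. By (5.1) and Lemma 4.5, $f(x^{j+1})\le f(x^j)-\sigma$ for infinitely many $j$. This is impossible, which proves (b).

iv) Assume instead that the oracle is strict. By (5.1) there is $r_1\in(0,r_0]$ such that $\omega(r,x^j)<\theta r$ for all $0<r\le r_1$ and all large $j$. For these $j$ no parameter $\tau_k\ge2G/r_1$ is doubled, as Lemma 4.3 with $r=2G/\tau_k$ shows. By step 7,

$$\bar\tau_{j+1}\le\max\{\bar\tau_j,\ T,\ 4G/r_1\}$$

for all large $j$. So $(\bar\tau_j)$ is bounded, contradicting (5.1). This proves (c). □

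With Remark 2.3 we obtain the following common extension of Theorem 5.1 and Corollary 6.7 of [13].

**Corollary 5.2.** *Let $f$ be locally Lipschitz, let $\phi$ be a first-order model in the sense of [13], and use the model oracle. Suppose that $\phi$ is strict, or that $\phi$ is jointly continuous and $(R)$ holds. Then every accumulation point of the serious steps satisfies (1.2).*

A bounded level set is needed only to guarantee that accumulation points exist.

## 6 Convergence Without Lipschitz Continuity

In this section $f:\mathbb R^n\to\mathbb R$ is continuous. We assume that at each $y$ we can compute $f(y)$ and one element of $\partial_Mf(y)$. At a point of differentiability, $\pi_M(\nabla f(y))$ will do.

Fix $c>0$. The *downshift oracle* $\mathcal O^\downarrow(y,x)$ consists of the planes

$$m(z)=f(x)+g^\top(z-x)-\max\big\{f(x)-f(y)+g^\top(y-x),\ c\|y-x\|^2\big\},\qquad g\in\partial_Mf(y). \tag{6.1}$$

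These are the classical downshifted tangents [5, 12, 18], except that long subgradients are rescaled, as is customary in subgradient methods [19]. They are minorants of

$$\phi^\downarrow(z,x)=f(x)+\sup\big\{g^\top(z-x)-c\|y-x\|^2:\ y\in\mathbb R^n,\ g\in\partial_Mf(y)\big\}.$$

Like the envelope models of [12], this function is never evaluated. One may start with a plane $m_0\in\mathcal O^\downarrow(x,x)$ and use the working models $\max\{m_0,m_{k+1},m_{k+1}^*\}$.

**Lemma 6.1.** *The function $\phi^\downarrow$ is a model of $f$, and $\partial_1\phi^\downarrow(x,x)=\partial_Mf(x)$.*

*Proof.* Put $\chi(d,x)=\phi^\downarrow(x+d,x)-f(x)$. This is convex in $d$, and $|\chi(d,x)|\le M\|d\|$. Only points $y$ with $c\|y-x\|^2\le2M\|d\|$ matter in the supremum. On bounded sets, $\chi$ is therefore a supremum of equi-Lipschitz functions of $(d,x)$, and so it is continuous.

For $t>0$ we have

$$\max_{g\in\partial_Mf(x)}g^\top d\ \le\ \frac{\chi(td,x)}t\ \le\ \sup\big\{g^\top d:\ g\in\partial_Mf(y),\ c\|y-x\|^2\le2Mt\|d\|\big\}.$$

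As $\partial_Mf$ is bounded with closed graph, the right side tends to the left side when $t\downarrow0$. So the two compact convex sets in the statement have the same support function. □

Stability will follow from a one-sided form of semismoothness at $\bar x$:

$$\min\{f(y)-f(\bar x),0\}\le g^\top(y-\bar x)+o(\|y-\bar x\|)\quad\text{as }y\to\bar x,\text{ uniformly for }g\in\partial_Mf(y). \tag{6.2}$$

**Lemma 6.2.** *If (6.2) holds, the downshift oracle satisfies $\limsup_{x\to\bar x}\omega(r,x)=o(r)$ as $r\downarrow0$, where $x=\bar x$ is allowed. In particular it is stable at $\bar x$.*

*Proof.* The plane (6.1) has $m(y)=\min\{f(y),\ f(x)+g^\top(y-x)-c\|y-x\|^2\}$. For $\|y-x\|\le r$ it follows that

$$
\begin{aligned}
\min\{f(y),f(x)\}-m(y)&\le\big[\min\{f(y)-f(x),0\}-g^\top(y-x)\big]_++cr^2\\
&\le\big[\min\{f(y)-f(\bar x),0\}-g^\top(y-\bar x)\big]_++|f(x)-f(\bar x)|+M\|x-\bar x\|+cr^2.
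\end{aligned}
$$

If $\|x-\bar x\|\le r$, then $\|y-\bar x\|\le2r$, and the last bracket is $o(r)$ by (6.2). The next two terms vanish as $x\to\bar x$ with $r$ fixed. □

A semismooth function [9] satisfies $f(y)-f(\bar x)-g^\top(y-\bar x)=o(\|y-\bar x\|)$ for $g\in\partial f(y)$, see [15]. Bolte, Daniilidis and Lewis [2] used definable curves to prove that definable Lipschitz functions are semismooth. We adapt their argument.

**Lemma 6.3.** *Condition (6.2) holds at every point if $f$ is locally Lipschitz and semismooth, or if $f$ is continuous and definable.*

*Proof.* i) It suffices to show, for each $\epsilon>0$, that

$$\min\{f(y)-f(\bar x),0\}\le\pi_M(g)^\top(y-\bar x)+\epsilon\|y-\bar x\| \tag{6.3}$$

for all $y\ne\bar x$ near $\bar x$ and all $g\in\hat\partial f(y)$. Indeed, (6.3) passes to limits and convex combinations. In the semismooth case, (6.3) follows from $\kappa t\ge\min\{t,0\}$ for $\kappa\in(0,1]$.

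ii) Let $f$ be continuous and definable, and suppose that for some $\epsilon$ inequality (6.3) fails arbitrarily near $\bar x$. The set of distances $\|y-\bar x\|$ at which it fails is definable, so it contains an interval $(0,t_0)$. Definable choice gives violating pairs $(y(t),g(t))$ with $\|y(t)-\bar x\|=t$. Put $\xi(t)=f(y(t))-f(\bar x)$. By continuity, $\xi(t)\to0$ as $t\downarrow0$.

A definable function of one variable is $C^1$ on some interval $(0,t_1)$ and has a limit in $[-\infty,\infty]$ at $0$, see [6]. Applying this to $y$, $\xi$ and their derivatives, and using the mean value theorem, we obtain

$$y'(t)-\frac{y(t)-\bar x}t\to0,\qquad\lim\xi'(t)=\lim\frac{\xi(t)}t=:\ell\in[-\infty,\infty].$$

For the first relation we used that $(y(t)-\bar x)/t$ is bounded.

iii) The regular subgradient inequality, applied in both directions along the curve, gives $\xi'(t)=g(t)^\top y'(t)$. Since $\|\pi_M(g(t))\|\le M$, the failure of (6.3) yields

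$$\min\Big\{\frac{\xi(t)}t,0\Big\}-\epsilon>\pi_M(g(t))^\top\frac{y(t)-\bar x}t=\kappa(t)\xi'(t)+o(1)\ge\min\{\xi'(t),0\}+o(1),$$

with $\kappa(t)\in(0,1]$. The first inequality shows that $\ell\ge-M$. In the limit we get $\min\{\ell,0\}-\epsilon\ge\min\{\ell,0\}$, which is false. □

Theorem 5.1 and Lemmas 2.6 and 6.1–6.3 now give the following result.

**Theorem 6.4.** *Let $f$ be continuous and satisfy (6.2) at every point. This holds if $f$ is continuous and definable, or locally Lipschitz and semismooth. Run Algorithm 1 with the downshift oracle, subject to $(R)$. Let $\bar x$ be an accumulation point of the serious steps, or the last serious iterate if there are only finitely many. Then $\bar x$ is an F. John point. If $f$ is directionally Lipschitz at $\bar x$, then $0\in\partial f(\bar x)$.*

**Remark 6.5.** Suppose $f$ is locally Lipschitz and all iterates and trial steps stay bounded. Then the truncation is inactive for large $M$, and the theorem applies to ordinary downshifted tangents. For such runs it extends the unconstrained case of [5, Theorem 1] from lower-$C^1$ and upper-$C^1$ functions to all semismooth functions, including differences of convex functions.

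For semialgebraic functions the argument can be made quantitative.

**Corollary 6.6.** *Let $f$ be continuous and semialgebraic, with $K=\{x:f(x)\le f(x^1)\}$ bounded, and let $Z$ be the set of F. John points. Use the downshift oracle with $\tau_j^\sharp\le T$ for all $j$. Then the number of serious iterates with $\operatorname{dist}(x^j,Z)\ge\epsilon$ is $O(\epsilon^{-N})$ as $\epsilon\downarrow0$, for some $N$ depending on $f$, $K$ and the parameters.*

*Proof.* Take $G=M$ in (4.2), and write $\theta(\eta)$ and $r_0(\eta)$. Let $K_\epsilon$ be the compact set of $x\in K$ with $\operatorname{dist}(x,Z)\ge\epsilon$. Call $\sigma\in(0,1]$ admissible for $\epsilon$ if for each $x\in K_\epsilon$ there are $\eta,r\ge\sigma$ such that

$$x\text{ is of type }(\eta,M),\qquad r\le\min\{r_0(\eta),2M/T\},\qquad\omega(r,x)<\theta(\eta)r.$$

By Lemmas 4.1 and 6.1–6.3, each point of $K_\epsilon$ has a neighbourhood on which one pair $(\eta,r)$ works. So admissible numbers exist, and every smaller positive number is then admissible too. By the Tarski–Seidenberg theorem, their supremum is a positive semialgebraic function of $\epsilon$. Hence $\sigma=\epsilon^p$ is admissible for some $p>0$ and all small $\epsilon$.

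For $x^j\in K_\epsilon$, Lemma 4.3 gives $\bar\tau_j\le4M/\sigma$, and (4.1) gives $\bar\delta_j\ge C\sigma^3$ with a constant $C>0$. Since $\gamma\sum_j\bar\delta_j\le f(x^1)-\min f$, we may take $N=3p$. □

## 7 Sharpness of the Hypotheses

We first prove a converse of Lemma 4.5. It concerns uniform descent, and does not assert that every run with an unstable oracle fails. Running the algorithm with another Euclidean norm amounts to a linear change of variables.

**Theorem 7.1.** *Let $f$ be Lipschitz near $\bar x$ and directionally differentiable at $\bar x$. Let $\phi$ be a model for which $\bar x$ is not $\phi$-critical. Then the model oracle is stable at $\bar x$ if and only if Algorithm 1 with this oracle has uniform descent at $\bar x$ for every choice of its parameters and of the Euclidean norm.*

*Proof.* i) Condition (2.1) is unaffected by passing to an equivalent norm. So stability is sufficient by Lemma 4.5.

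ii) Suppose (2.1) fails for a sequence $x_i\to\bar x$. It then fails for every subsequence. Put $\chi_i(d)=\phi(x_i+d,x_i)-f(x_i)$. These convex functions are pointwise bounded, by $(A_2)$ and $\chi_i(d)\ge-\chi_i(-d)$. By [16, Theorem 10.9] we may assume that they converge locally uniformly to a finite convex function $\chi$ with $\chi(0)=0$. For small $r$,

$$\lim_i\omega(r,x_i)=\max_{\|d\|\le r}\big[\min\{f(\bar x+d)-f(\bar x),0\}-\chi(d)\big].$$

The difference quotients of $f$ at $\bar x$ and of $\chi$ at $0$ converge uniformly on the unit ball. The failure of (2.1) therefore gives a vector $u$ with

$$\chi'(0;u)<\min\{f'(\bar x;u),0\}. \tag{7.1}$$

iii) Choose $b\in\partial\chi(0)$ with $b^\top u=\chi'(0;u)<0$, and put

$$P=I-\frac{uu^\top}{\|u\|^2}-\frac{bb^\top}{b^\top u}.$$

Then $P\succ0$ and $Pu=-b$, so $u$ minimizes $\chi'(0;\cdot)+\frac12\|\cdot\|_P^2$.

Let $d_\tau$ minimize $\chi+\frac\tau2\|\cdot\|_P^2$. We have $\chi(d_\tau)<0$ by (7.1). The vector $\tau d_\tau$ minimizes $\tau\chi(\cdot/\tau)+\frac12\|\cdot\|_P^2$, and hence tends to $u$ as $\tau\to\infty$. Thus

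$$\rho(\tau):=\frac{f(\bar x+d_\tau)-f(\bar x)}{\chi(d_\tau)}\ \longrightarrow\ \frac{f'(\bar x;u)}{\chi'(0;u)}<1.$$

Choose $\gamma\in(0,1)$ and $T'$ such that, for $\tau\ge T'$, we have $\rho(\tau)<\gamma$ and $f$ is Lipschitz near $\bar x+d_\tau$.

iv) Run the inner loop at $x_i$ with the norm $\|\cdot\|_P$, with $Q=0$ and $\tau_1=T'$, and with $\phi_k=\phi$ for all $k$. Then $\tilde\rho_k=1$, so every rejection doubles the parameter. For fixed $\tau\ge T'$, the acceptance ratio at $x_i$ tends to $\rho(\tau)<\gamma$. Hence, for any $N$, the first $N$ trial steps are rejected when $i$ is large. If the loop ends at all, its step has length $O(2^{-N})$ by Lemma 4.2, and the decrease of $f$ is $O(2^{-N})$ as well. So uniform descent fails. □

**Example 7.2. Condition $(R)$ cannot be omitted.** Consider the piecewise affine function

$$f(x)=x_1+2|x_2|+\max\big\{-|x_2|,\ \min\{15x_1,|x_2|\}\big\}.$$

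Every Clarke subgradient has first coordinate at least $1$. Use the downshift oracle with $M=17$, the three-plane working model, $Q_j=0$, $\gamma=\frac14$, $\tilde\gamma=\frac12$, and the memory rule of [13] with $\Gamma=\frac34$.

Let $x=(s,s)$ with $s>0$, and $\tau_1=1/s$. Then $f(x)=4s$ and $\nabla f(x)=(1,3)$. The first trial step is $y=(0,-2s)$. It is rejected, because $f(y)=4s$. We have $\nabla f(y)=(16,-2)$ and

$$\nabla f(y)^\top(y-x)=-10s=\nabla f(x)^\top(y-x).$$

So the cutting plane lies below $m_0$ on the segment $[x,y]$, while the aggregate plane equals $m_0$. Hence $\tilde\rho_1=1$ and $\tau_2=2/s$, and the second trial step is the midpoint $(s/2,-s/2)$.

At the midpoint $f=2s$ and $\delta_2=5s$, so $\rho_2=\frac25\in[\gamma,\Gamma)$. The step is accepted and $2/s$ is memorized. Since $f$ is even in $x_2$, the same situation recurs with $s/2$ in place of $s$. The iterates converge to the noncritical point $0$.

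Starting with $s=1$, the run is the same for $\max\{f(x),2\|x\|_\infty-5\}$, which has bounded level sets. By Theorem 5.1(c), the example also shows that a stable oracle need not be strict.

Finally, F. John points need not satisfy (1.2). This is seen on the line $x_2=0$ for $f(x)=x_1+|x_2|^{1/2}$. No choice of model and stable oracle removes such points.

**Proposition 7.3.** *If a model $\phi$ of a lower semicontinuous function has a stable oracle, then every F. John point is $\phi$-critical.*

*Proof.* Suppose $\bar x$ is not $\phi$-critical. By $(A_2)$ there are $d$ and $\beta,\epsilon>0$ such that $\phi(z+d',z)\le f(z)-\beta$ whenever $z\in\Omega$, $\|z-\bar x\|\le\epsilon$ and $\|d'-d\|\le\epsilon$. Such points $z$ are not $\phi$-critical. By convexity, for $0<t\le1$,

$$\min\{f(z+td'),f(z)\}\le f(z)-\beta t+\omega(t\|d'\|,z).$$

Stability at $z$, applied to the constant sequence, makes the last term $o(t)$ along some sequence $t\downarrow0$. Along it, $f(z+td')\le f(z)-\beta t+o(t)$.

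Thus every $g\in\hat\partial f(z)$ satisfies $g^\top d'\le-\beta$ for all these $d'$, that is, $g^\top d\le-\beta-\epsilon\|g\|$. It follows that $\pi_M(g)^\top d\le-\min\{\beta,\epsilon M\}$. Taking limits and convex combinations gives $0\notin\partial_Mf(\bar x)$. □

## 8 Applications

**Example 8.1. Spectral functions.** For a real square matrix $X$, let $X_+$ be its entrywise positive part and let $\varrho$ denote the spectral radius. Consider $f(X)=\varrho(X_+)+p(X)$, where $p$ is locally Lipschitz and semialgebraic. Then $f$ is continuous and semialgebraic. It is not locally Lipschitz for matrices of size at least two, because

$$\varrho\begin{pmatrix}0&1\\ t&0\end{pmatrix}=\sqrt t\qquad(t\ge0).$$

Since $\varrho(X_+)$ is nondecreasing in each entry, the entries of regular subgradients of $f$ are locally bounded below. Horizon subgradients are therefore entrywise nonnegative, and $f$ is directionally Lipschitz everywhere. In Theorem 6.4, every accumulation point is Clarke critical.

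The spectral abscissa of a matrix depending polynomially on $x$ is also continuous and semialgebraic. Here Theorem 6.4 gives F. John points, and it guarantees (1.2) only where the function is directionally Lipschitz.

**Example 8.2. Hard constraints.** Let $f_0$ and $h$ be continuous and satisfy (6.2) everywhere. Put $f=f_0$ on $\Omega=\{h\le0\}\neq\emptyset$, and $f=+\infty$ elsewhere. Following the improvement function technique [7], take

$$\phi(z,x)=\max\big\{\phi^\downarrow_{f_0}(z,x),\ f_0(x)+\phi_h^\downarrow(z,x)\big\}.$$

This is a model of $f$ by Lemma 6.1. At a feasible trial step use a plane (6.1) of $f_0$. At an infeasible one use $f_0(x)$ plus a plane (6.1) of $h$. Let $\omega_{f_0}$ and $\omega_h$ be the defects of the two downshift oracles.

Feasible steps contribute at most $\omega_{f_0}(r,x)$ to the defect, and infeasible steps at most $\omega_h(r,x)-h(x)$. If $h(\bar x)=0$, then $h(x_i)\to0$ whenever $x_i\to\bar x$. If $h(\bar x)<0$, there are no infeasible points near $\bar x$. In both cases Lemma 6.2 shows that the oracle is stable.

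Under $(R)$, Theorem 5.1 therefore gives a method with feasible serious iterates. Each accumulation point satisfies either $0\in\partial_Mf_0(\bar x)$, or $h(\bar x)=0$ and $0\in\operatorname{co}(\partial_Mf_0(\bar x)\cup\partial_Mh(\bar x))$.
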